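# Nonnegative Low-Rank Tensor Learning at a Rank Independent of the Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naram, Sinha and Kumar factor the solution of a constrained tensor completion problem through positive semidefinite matrices, which their algorithm restricts to rank $r$. We bound the cost of this restriction under nonnegativity constraints. For tensors of every order, relative error $\varepsilon$ is reached at a rank that depends on neither the dimensions nor the data, with every constraint satisfied exactly. For matrices, rank $O(\varepsilon^{-2})$ suffices. For every order, rank $\varepsilon^{-2}$ can be necessary up to a logarithmic factor, whereas rank $O(\varepsilon^{-1})$ suffices without constraints.

## 1. Introduction

Images, videos and counts are nonnegative, and a completion of such data should be nonnegative as well. This requirement adds one inequality for every entry of the tensor, observed or not. We ask how much rank these inequalities cost.

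The structured learning problem of Naram, Sinha and Kumar [1] is

$$
p=\min_{\mathcal W^{(1)},\dots,\mathcal W^{(K)}}\ F:=C\|\mathcal W_\Omega-\mathcal Y_\Omega\|^2+\sum_{k=1}^K\frac1{2\lambda_k}\|W^{(k)}_k\|_*^2
\quad\text{subject to}\quad A(\mathcal W)\ge0. \tag{1}
$$

Here $\mathcal W=\sum_k\mathcal W^{(k)}\in\mathbb R^{n_1\times\cdots\times n_K}$, the data $\mathcal Y$ are real and observed on $\Omega$, the map $A$ is linear, and $C,\lambda_k>0$. Nonnegative completion is the case $A(\mathcal W)=\mathcal W$.

The main theorem of [1] converts (1) into a minimax problem and writes its solution as $\sum_k\lambda_k(\mathcal Z+A^*(s))\times_k\Theta_k$. It allows each $\Theta_k$ to have full rank $n_k$. The accompanying algorithm takes $\Theta_k=U_kU_k^T$ with few columns, a situation that the theorem does not cover. Our contributions are the following.

- For nonnegativity and every order $K$, we prove that the factorization is $(1+\varepsilon)$-optimal at a rank independent of $n_1,\dots,n_K$, $\Omega$ and $\mathcal Y$ (Theorem 2).
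- For $K=2$, we give a rank reduction algorithm that attains rank $O(\varepsilon^{-2})$ (Theorem 3).
- For every $K\ge2$, we construct instances on which every rank-$r$ point has relative duality gap at least $c/(\sqrt r\log^4 2r)$. The exponent for matrices is therefore optimal (Theorem 4).

## 2. Notation

The mode-$k$ unfolding of a tensor $\mathcal X$ is $X_k$, and $\mathcal X\times_k\Theta$ is the tensor whose mode-$k$ unfolding is $\Theta X_k$. The tensor $\mathcal X_\Omega$ equals $\mathcal X$ on $\Omega$ and vanishes elsewhere, and $\mathcal C=\{\mathcal Z:\mathcal Z=\mathcal Z_\Omega\}$. Inequalities are entrywise, and $h_-=\max(-h,0)$.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $|\cdot|$ for the length of a vector. Let $S^n_r=\{U\in\mathbb R^{n\times r}:\|U\|=1\}$.

We often use $\|PQ^T\|_*\le\|P\|\|Q\|$. Splitting the singular values of a matrix $X$ equally between its left and right singular vectors gives the *balanced factorization* $X=PQ^T$, for which $\|P\|^2=\|Q\|^2=\|X\|_*$. Its rows are denoted by $u_i$ and $v_j$, so that $X_{ij}=\langle u_i,v_j\rangle$. The *majorant* of $X$ is the matrix $(|u_i||v_j|)$. It is at least $X$ entrywise, has rank at most one, and has nuclear norm $\|X\|_*$.

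## 3. Related Work

The dual framework is due to Jawanpuria and Mishra [4] for structured matrices and to Nimishakavi, Jawanpuria and Mishra [3] for unconstrained tensors. It was extended to constrained tensors in [1] and [2]. These papers do not bound in advance the loss caused by fixing the rank.

General rank bounds for semidefinite programs depend on the number of constraints. The Barvinok–Pataki bound [5] and the Burer–Monteiro guarantee of [6] grow with its square root. Random projections give a logarithmic dependence, with approximate constraints or approximate entries [8, 9].

Bounds free of the dimension are known without structural constraints, where the error is $O(1/r)$ [7]. They are also known for relaxations of constraint satisfaction problems [10], where a small fraction of the constraints may be discarded. In (1) no constraint may be discarded. Nonnegative low-rank approximation has also been studied through alternating projections [11, 12]. We know of no earlier dimension-free rank bound for nonnegative completion.

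Our proofs borrow several tools. Theorem 2 uses the hypergraph removal lemma of Gowers and of Nagle, Rödl, Schacht and Skokan, in Tao's formulation [13]. It also uses subsequence splitting in the manner of Kadec and Pełczyński [17], and the three-part decomposition from spectral proofs of the regularity lemma [18]. Theorem 3 uses a matrix deviation inequality [14], whose Gaussian case goes back to Schechtman. The instance in Theorem 4 is built on a quadratic variant of the short code graph of Barak et al. [15].

## 4. Dual Framework

For $U\in S^{n_1}_r\times\cdots\times S^{n_K}_r$, define

$$
g(U)=\max_{\mathcal Z\in\mathcal C,\ s\ge0}\ \langle\mathcal Z,\mathcal Y_\Omega\rangle-\frac{\|\mathcal Z\|^2}{4C}-\sum_{k=1}^K\frac{\lambda_k}2\big\|U_k^T\big(Z_k+(A^*(s))_k\big)\big\|^2,
\qquad p_r=\min_U g(U). \tag{2}
$$

This is the fixed-rank problem of [1], and the factors $1/2$ in (1) match its normalization. The general statement in [1] omits the condition $s\ge0$. Inequality constraints require it, and it does appear in the nonnegative application there.

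The following lemma is the duality argument of [1, 3, 4] with the rank recorded.

**Lemma 1.** *For every linear $A$ and every $U$, the maximum in (2) is attained. Every maximizer gives a feasible point*

$$
\mathcal W^{(k)}=\lambda_k(\mathcal Z+A^*(s))\times_k(U_kU_k^T) \tag{3}
$$

*of (1) with $F\le g(U)$. Moreover, $p_r$ is the minimum of (1) under the additional constraints $\operatorname{rank}W^{(k)}_k\le r$.*

The proof is in Appendix A. Taking $r\ge\max_kn_k$ recovers the theorem of [1]. Our main result removes the dimensions from this requirement.

**Theorem 2.** *For all $K\ge2$ and $C,\lambda_1,\dots,\lambda_K,\varepsilon>0$ there is an integer $r$ such that every nonnegative completion problem with these parameters satisfies*

$$
p\le p_r\le(1+\varepsilon)p,
$$

*whatever $n_1,\dots,n_K$, $\Omega$ and $\mathcal Y$ are. Consequently, if $(\bar U,\bar{\mathcal Z},\bar{\mathcal S})$ solves (2), then*

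$$
\bar{\mathcal W}=\sum_{k=1}^K\lambda_k(\bar{\mathcal Z}+\bar{\mathcal S})\times_k(\bar U_k\bar U_k^T)
$$

*is nonnegative in every entry, and this decomposition has objective at most $(1+\varepsilon)p$.*

The proof is in Appendix B. Truncating the singular values of each component leaves a tensor whose negative part is small but may have high rank. We show that all its negative entries can be repaired by small corrections of bounded rank.

## 5. Proposed Algorithm

For matrices we obtain an explicit rate. Let

$$
F_\lambda(W)=C\|W_\Omega-Y_\Omega\|^2+\frac{\|W\|_*^2}{2\lambda}.
$$

Let $q$ be its minimum over $W\ge0$, and $q_r$ its minimum over $W\ge0$ of rank at most $r$. If $K=2$ and $\lambda=\lambda_1+\lambda_2$, the triangle and Cauchy–Schwarz inequalities give $F\ge F_\lambda(W)$, with equality when $W^{(k)}=\lambda_kW/\lambda$. By Lemma 1,

$$
p=q,\qquad q_{2r}\le p_r\le q_r. \tag{4}
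$$

**Algorithm 1 (nonnegative rank reduction).** The input is a rank $r$ and a minimizer $W$ of $F_\lambda$ over $W\ge0$. If $W=0$ or $r=1$, return $0$.

1. Compute the balanced factorization of $W$, the norm $\nu=\|W\|_*$, and $Z=2C(Y-W)_\Omega$.
2. Set $a_i=\big(|u_i|^2/\nu+|Z_{i,:}|^2/\|Z\|^2\big)^{1/2}$ and $b_j=\big(|v_j|^2/\nu+|Z_{:,j}|^2/\|Z\|^2\big)^{1/2}$.
3. Draw a matrix $\Xi$ with $r-1$ rows and independent $N(0,1/(r-1))$ entries.
4. Set $\widetilde W_{ij}=\langle\Xi u_i,\Xi v_j\rangle+t\,a_ib_j$, with the least $t\ge0$ that makes $\widetilde W\ge0$.
5. Return whichever of $\widetilde W$ and $0$ has the smaller objective.

**Theorem 3.** *Let $K=2$ and $\kappa=C(\lambda_1+\lambda_2)$. Algorithm 1 returns a nonnegative matrix of rank at most $r$. With probability at least $1/2$, its objective is at most*

$$
\Big(1+c\sqrt{\kappa(1+\kappa)/r}\Big)^2p,
$$

*where $c$ is an absolute constant. In particular, $p_r$ obeys this bound.*

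The proof is in Appendix C. It avoids a union bound over the entries by using optimality: each $v_j$ is the projection of a linear image of a column of $Z$ onto one fixed cone.

The duality gap $\Delta$ of [1] is $g(U)$ minus a dual lower bound on $p$, so $\Delta\ge p_r-p$. The next theorem therefore limits the gap that any method can reach at rank $r$.

**Theorem 4.** *For all $K\ge2$ and $C,\lambda_1,\dots,\lambda_K>0$ there is $c>0$ with the following property. For every $r\ge1$, some fully observed nonnegative completion problem with these parameters has $p>0$ and*

$$
p_r\ge\Big(1+\frac{c}{\sqrt r\,\log^4(2r)}\Big)p.
$$

The proof is in Appendix D.

## 6. Applications

Fix $K$, $C$ and the $\lambda_k$. For a class of constraints and $0<\varepsilon<1$, let $r(\varepsilon)$ be the least rank at which $p_r\le(1+\varepsilon)p$ on all instances.

### 6.1 Nonnegative Tensor Completion

Theorems 2–4 give

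$$
\frac{c\,\varepsilon^{-2}}{\log^8(2/\varepsilon)}\le r(\varepsilon)<\infty\quad(K\ge2),
\qquad r(\varepsilon)=O(\varepsilon^{-2})\quad(K=2).
$$

For $K\ge3$ our proof gives no explicit rate, and we leave open whether $r(\varepsilon)$ is polynomial. The bounds concern the global minimum of (2). They do not assert that a local Riemannian method finds it.

### 6.2 Other Constraints

Without constraints, Maurey's sampling argument gives the known bound $r(\varepsilon)=O(\varepsilon^{-1})$. Write $W^{(k)}_k$ as the mean of a random rank-one matrix of norm $\|W^{(k)}_k\|_*$, and average $r$ samples, independently for each $k$. The regularizer does not increase, and the expected loss increases by at most $C\sum_k\|W^{(k)}_k\|_*^2/r$. Theorem 4 shows that nonnegativity rules out this rate.

For arbitrary $A$ there is no dimension-free bound. Take $K=2$, restrict $W$ to multiples of the $n\times n$ matrix $\operatorname{diag}(1,1/n,\dots,1/n)$, and observe only $Y_{11}=1$. If $n>2r$, then $p_r=C$, whereas $p\le C/(1+\kappa/2)$.

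## Appendix A. Proof of Fixed-Rank Duality (Lemma 1)

Fix $U$, set $W^{(k)}_k=\sqrt{\lambda_k}\,U_kV_k^T$, and consider

$$
\min_{V,\ \mathcal E\in\mathcal C}\ C\|\mathcal E\|^2+\frac12\sum_k\|V_k\|^2
\quad\text{subject to}\quad \mathcal E=\mathcal Y_\Omega-\mathcal W_\Omega,\quad A(\mathcal W)\ge0. \tag{5}
$$

This is a feasible, strictly convex quadratic program with linear constraints. Strong duality therefore holds, and both optima are attained.

Form the Lagrangian by adding $\langle\mathcal Z,\mathcal Y_\Omega-\mathcal W_\Omega-\mathcal E\rangle-\langle s,A(\mathcal W)\rangle$, with $\mathcal Z\in\mathcal C$ and $s\ge0$. Its unique minimizer is

$$
\mathcal E=\frac{\mathcal Z}{2C},\qquad V_k^T=\sqrt{\lambda_k}\,U_k^T\big(Z_k+(A^*(s))_k\big).
$$

Substitution gives the function maximized in (2). Thus (5) has value $g(U)$, and every dual maximizer yields its solution, which is (3). Since $\|W^{(k)}_k\|_*\le\sqrt{\lambda_k}\|V_k\|$, this solution has $F\le g(U)$. Its ranks are at most $r$.

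Conversely, the rank-constrained version of (1) has a minimizer, by coercivity and closedness. Rescale the balanced factorizations of its components and pad them with zero columns. This gives $U_k\in S^{n_k}_r$ and $V_k$ with $\sqrt{\lambda_k}\|V_k\|=\|W^{(k)}_k\|_*$. For this $U$, (5) gives $g(U)\le F$. ∎

## Appendix B. Proof of the Dimension-Free Bound (Theorem 2)

### B.1 Repairing an almost nonnegative sum

In this subsection, $\mu$ is a product probability measure with positive weights on a finite set $X_1\times\cdots\times X_K$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The operator $E_j$ averages over $x_j$. A function or set *omits* $x_k$ if it does not depend on that coordinate.

**Removal lemma** ([13, Theorem 1.13]). *For $K\ge2$ and $\eta>0$ there is $\delta>0$ with the following property. If each set $B_k$ omits $x_k$ and $\mu(\bigcap_kB_k)\le\delta$, then $\bigcap_kB_k\subseteq\bigcup_kN_k$ for some sets $N_k$ that omit $x_k$ and have $\mu(N_k)\le\eta$.*

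The cited statement is for uniform measures. For rational weights, apply it after duplicating points, and put a tuple in $N_k$ when at least a fraction $1/K$ of its copies lie in the $k$-th resulting set. This multiplies $\eta$ by at most $K$. Real weights follow by approximation.

The next lemma extends removal to functions that are bounded only in $L^2$. Define the subadditive, positively homogeneous functional

$$
\rho(h)=\min\Big\{\sum_k\|d_k\|:\ d_k\text{ omits }x_k,\ \ h+\sum_kd_k\ge0\Big\}.
$$

**Lemma 5.** *For $K\ge1$ and $\eta>0$ there is $\delta(K,\eta)>0$ with the following property. Suppose $h=\sum_kf_k$, where $f_k$ omits $x_k$ and $\sum_k\|f_k\|\le1$. If $\|h_-\|\le\delta(K,\eta)$, then $\rho(h)\le\eta$.*

*Proof.* By scaling and the trivial bound $\rho(h)\le\sum_k\|f_k\|$, the lemma implies

$$
\rho(h)\le\eta\sum_k\|f_k\|+\frac{\|h_-\|}{\delta(K,\eta)} \tag{6}
$$

with no restriction on the norms.

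We use induction on $K$. For $K=1$, $h$ is constant and the claim is clear. If the claim fails for $K$, there is a sequence of spaces and functions, indexed by $n$, with $\|h_-\|\to0$ and $\rho(h)$ bounded away from zero. We suppress $n$, pass freely to subsequences, and show that $\rho(h)\to0$.

Call a sequence of sets $\Sigma$ *$j$-thin* if $\max E_j1_\Sigma\to0$. Call a sequence of functions $f$ *$j$-flat* if $\|f1_\Sigma\|\to0$ for every $j$-thin sequence $\Sigma$. Flatness is preserved under subsequences and under multiplication by indicators.

*Step 1: splitting one function.* Let $\|f\|\le1$ and put

$$
\Sigma(L)=\{f^2>LE_jf^2\},\qquad \varphi_n(L)=\|f1_{\Sigma(L)}\|^2.
$$

Along a subsequence, $\varphi_n(L)\to\varphi(L)$ for every integer $L\ge1$. The numbers $\varphi(L)$ decrease to a limit $\varphi_\infty$. Choose integers $L_n\to\infty$ slowly enough that $\varphi_n(L_n)\to\varphi_\infty$, and let $\Sigma=\Sigma(L_n)$. By Markov's inequality, $\Sigma$ is $j$-thin.

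For any $j$-thin $\Sigma'$, fixed $L$ and large $n$,

$$
\|f1_{\Sigma^c}1_{\Sigma'}\|^2\le L\max E_j1_{\Sigma'}+\varphi_n(L)-\varphi_n(L_n).
$$

Letting $n\to\infty$ and then $L\to\infty$ shows that $f1_{\Sigma^c}$ is $j$-flat. If $f$ omits $x_k$, so does $\Sigma$. If $f$ omits $x_j$, then $\Sigma$ is empty.

*Step 2: reduction to flat functions.* Fix $j$ and apply Step 1 to every $f_k$, obtaining sets $\Sigma_k$. Write $h=h'+h''$, where

$$
h'=\sum_kf_k1_{\Sigma_k^c},\qquad h''=\sum_{k\ne j}f_k1_{\Sigma_k}.
$$

The union $\Sigma=\bigcup_k\Sigma_k$ is $j$-thin, so $\|h'1_\Sigma\|\to0$. Since $h''$ vanishes outside $\Sigma$, both $h'_-$ and $h''_-$ are at most $h_-+|h'|1_\Sigma$. Their norms therefore tend to zero.

On each slice with $x_j$ fixed, $h''$ is a sum of the required form in $K-1$ variables. Apply (6) on every slice and combine the corrections. Minkowski's inequality gives

$$
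\rho(h'')\le K\Big(\eta+\frac{\|h''_-\|}{\delta(K-1,\eta)}\Big)\qquad\text{for every }\eta>0.
$$

Hence $\rho(h'')\to0$, and we may replace $h$ by $h'$. After doing this for $j=1,\dots,K$, every $f_k$ is $j$-flat for every $j$.

*Step 3: uniform integrability.* Suppose $\mu(\Sigma)=t^K>0$. Put $\psi_0=1_\Sigma$ and $\psi_j=E_j\psi_{j-1}$. At each point of $\Sigma$, the ratios $\psi_j/\psi_{j-1}$ are positive and have product $t^K$. So $\Sigma$ is covered by the sets

$$
\Sigma^j=\{0<\psi_j\le t\psi_{j-1}\},
$$

and Markov's inequality gives $E_j1_{\Sigma^j}\le t$. By flatness, $\|f_k1_\Sigma\|\to0$ whenever $\mu(\Sigma)\to0$. Since $\mu(|f_k|>L)\le L^{-2}$, it follows that

$$
\lim_{L\to\infty}\limsup_n\|f_k1_{|f_k|>L}\|=0.
$$

*Step 4: removal.* Fix $\eta>0$, and choose $L$ so that these upper limits are at most $\eta$. Partition $[-L,L]$ into finitely many intervals of length at most $\eta$. Call a tuple of intervals $(I_1,\dots,I_K)$ bad if some point of their product has coordinate sum below $-2K\eta$.

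For a bad tuple, $h<-K\eta$ on $\bigcap_k\{f_k\in I_k\}$, so the measure of this set tends to zero. The number of tuples is fixed. By the removal lemma, all these sets are covered by $\bigcup_kN_k$, where $N_k$ omits $x_k$ and $\mu(N_k)\to0$. Put

$$
d_k=K|f_k|1_{|f_k|>L}+KL\,1_{N_k}+2\eta.
$$

Then $h+\sum_kd_k\ge0$. Indeed, the first terms suffice where $\max_k|f_k|>L$, the second terms suffice on bad tuples, and the third terms suffice elsewhere. Thus $\limsup\rho(h)\le(K^2+2K)\eta$ for every $\eta$, which is the required contradiction. ∎

### B.2 Reducing the ranks

**Proposition 6.** *For $K\ge2$ and $0<\eta<1/2$ there is $r=r(K,\eta)$ with the following property. Let $\mathcal W=\sum_k\mathcal W^{(k)}\ge0$, and put $\nu_k=\|W^{(k)}_k\|_*$ and $\nu=\sum_k\nu_k$. Then there is $\widetilde{\mathcal W}=\sum_k\widetilde{\mathcal W}^{(k)}\ge0$ with*

$$
\operatorname{rank}\widetilde W^{(k)}_k\le r,\qquad
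\|\widetilde W^{(k)}_k\|_*\le\nu_k+3\eta\nu,\qquad
\|\widetilde{\mathcal W}-\mathcal W\|\le6\eta\nu.
$$

*Proof.* By scaling, assume $\nu=1$. For each $R\ge0$, fix an $\eta$-net of the unit sphere of $\mathbb R^{R+1}$, and let $N(R)$ be its size plus one. Choose an integer $\Phi(R)>R$ with

$$
\Phi(R)^{-1/2}\le\min\big\{\eta,\ \delta\big(K,\eta N(R)^{-K}/2\big)\big\}.
$$

Let $R_0=0$ and $R_{i+1}=\Phi(R_i)$. For some $R=R_i$ with $i<\lceil1/\eta\rceil$, the singular values of the matrices $W_k^{(k)}$ with indices in $(R,\Phi(R)]$ have total sum at most $\eta$. Both $R$ and $N=N(R)$ are bounded in terms of $K$ and $\eta$.

Split the singular value decomposition of $W_k^{(k)}$ at $R$ and $\Phi(R)$. Let $H_k^{(k)}$ be the first part plus the majorant of the second, and let $T_k^{(k)}$ be the third part. Then

$$
\operatorname{rank}H_k^{(k)}\le R+1,\qquad \|H_k^{(k)}\|_*\le\nu_k,\qquad \|T_k^{(k)}\|\le\nu_k\Phi(R)^{-1/2}.
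$$

The sums $\mathcal H$ and $\mathcal T$ of the corresponding tensors satisfy $\mathcal H+\mathcal T\ge\mathcal W\ge0$ and $\|\mathcal H+\mathcal T-\mathcal W\|\le2\eta$.

Take the balanced factorization of $H_k^{(k)}$, with rows in $\mathbb R^{R+1}$. Let $e_i$ be a net point nearest to $u_i/|u_i|$, and put $e_i=0$ if $u_i=0$. Define

$$
(\widehat H_k^{(k)})_{ij}=|u_i|\big(\langle e_i,v_j\rangle+\eta|v_j|\big).
$$

Then $\widehat H_k^{(k)}\ge H_k^{(k)}$ and $\|\widehat H_k^{(k)}-H_k^{(k)}\|_*\le2\eta\nu_k$. In particular,

$$
\sum_k\|\widehat{\mathcal H}^{(k)}\|\le2,\qquad \|\widehat{\mathcal H}_-\|\le\|\mathcal T\|\le\Phi(R)^{-1/2}.
$$

The values of $e_i$ divide the indices of mode $k$ into at most $N$ classes. On each class $X$, let $a_X$ be the positive unit vector proportional to $(|u_i|)_{i\in X}$. On the class where $u_i=0$, take any positive unit vector. Every mode-$k$ fiber of $\widehat{\mathcal H}^{(k)}$ restricts on $X$ to a multiple of $a_X$.

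Consider a product $X_1\times\cdots\times X_K$ of classes, with probability weights $a_{X_k}(i)^2$. Entrywise division by $a_{X_1}\otimes\cdots\otimes a_{X_K}$ is an order-preserving isometry from tensors on this box to $L^2(\mu)$. It identifies tensors whose mode-$k$ fibers are multiples of $a_{X_k}$ with functions that omit $x_k$. Lemma 5, applied to $\widehat{\mathcal H}/2$, therefore gives one correction of this kind for each mode. Their norms sum to at most $\eta N^{-K}$, and they make $\widehat{\mathcal H}$ nonnegative on the box.

Obtain $\widetilde{\mathcal W}^{(k)}$ by adding the mode-$k$ corrections of all boxes to $\widehat{\mathcal H}^{(k)}$. Then $\widetilde{\mathcal W}\ge0$. The columns of $\widetilde W^{(k)}_k$ lie in the span of the vectors $a_X$, so its rank is at most $N$. Each correction has rank at most one in its own mode, so their nuclear norms sum to at most $\eta$. The two norm bounds now follow from the triangle inequality. ∎

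*Proof of Theorem 2.* Apply Proposition 6 to a minimizer of (1). Cauchy–Schwarz gives $\nu\le(2p\sum_k\lambda_k)^{1/2}$. By Lemma 1 and the triangle inequality,

$$
\sqrt{p_r}\le\sqrt p+6\eta\nu\Big(C+\sum_k\frac1{2\lambda_k}\Big)^{1/2}.
$$

Choose $\eta$ small in terms of $C$, the $\lambda_k$ and $\varepsilon$. The factorization follows from (3). ∎

## Appendix C. Proof of the Matrix Rate (Theorem 3)

For a bounded set $T$ and a standard Gaussian vector $\gamma$, let $\mathrm w(T)=\mathbb E\sup_{x\in T}\langle\gamma,x\rangle$. By the Sudakov–Fernique inequality, a 1-Lipschitz map cannot increase $\mathrm w$. We also use [14, Theorem 1.1]: if $\Xi$ has $d$ rows and independent $N(0,1/d)$ entries, then

$$
\mathbb E\sup_{x\in T}\big||\Xi x|-|x|\big|\le\frac{c_1}{\sqrt d}\,\mathbb E\sup_{x\in T}|\langle\gamma,x\rangle|. \tag{7}
$$

All constants $c_i$ in this appendix are absolute.

Assume $W\ne0$. Write its balanced factorization as $W=PQ^T$, and put $\sigma=\nu/\lambda$. Optimality gives a matrix $S\ge0$ with $S_{ij}W_{ij}=0$ and $Z+S\in\sigma\,\partial\|W\|_*$. Hence

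$$
(Z+S)^TP=\sigma Q,\qquad (Z+S)Q=\sigma P,\qquad \langle Z,W\rangle=\sigma\nu.
$$

The last identity shows that $\omega:=\|Z\|/\sigma\ge1$.

Let $\Pi$ be the Euclidean projection onto the cone $\mathcal K=\{v:Pv\ge0\}$. The first identity says that

$$
P^TZ_{:,j}=\sigma v_j-P^TS_{:,j}.
$$

Here $\sigma v_j\in\mathcal K$, the vector $-P^TS_{:,j}$ lies in the polar cone, and the two are orthogonal. Therefore

$$
\sigma v_j=\Pi(P^TZ_{:,j}).
$$

The map $\Pi$ is 1-Lipschitz and positively homogeneous, and $|Z_{:,j}|\le b_j\|Z\|$. So the set $T_2=\{0\}\cup\{v_j/b_j:b_j>0\}$ lies in the image under $\Pi$ of the ellipsoid $\{\omega P^Tx:|x|\le1\}$. It follows that

$$
\mathrm w(T_2)\le\omega\|P\|=\omega\sqrt\nu.
$$

The same bound holds for $T_1=\{0\}\cup\{u_i/a_i:a_i>0\}$. Both sets lie in the ball of radius $\sqrt\nu$. Since both contain zero, the set $T=(T_1+T_2)\cup(T_1-T_2)$ contains them and satisfies $\mathbb E\sup_T|\langle\gamma,x\rangle|\le4\omega\sqrt\nu$.

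Put $\delta=\omega/\sqrt r$, and suppose first that $\delta<1$, so that $r\ge2$. By (7) and Markov's inequality, with probability at least $1/2$,

$$
\big||\Xi x|^2-|x|^2\big|\le\tau:=c_2\delta\nu\qquad\text{for all }x\in T.
$$

Polarization gives $|\langle\Xi u_i,\Xi v_j\rangle-W_{ij}|\le\tau a_ib_j$, so the algorithm chooses $t\le\tau$. Since $|a|^2=|b|^2=2$, both $\sum_i|\Xi u_i|^2$ and $\sum_j|\Xi v_j|^2$ are at most $\nu+2\tau$. Hence

$$
\|\widetilde W-W\|\le4\tau,\qquad \|\widetilde W\|_*\le\nu+4\tau.
$$

If $\delta\ge1$, the zero matrix is within distance $\delta\nu$ of $W$ and has smaller nuclear norm. In either case, the square root of the returned objective is at most

$$
\sqrt q+c_3\,\delta\nu\sqrt{C+1/(2\lambda)}.
$$

Finally, $\delta\nu=\lambda\|Z\|/\sqrt r\le2\lambda\sqrt{Cq/r}$. Together with (4), this proves the theorem. ∎

## Appendix D. Proof of the Lower Bound (Theorem 4)

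Fix $C$, $\lambda$ and $r$. We first construct a fully observed matrix problem with

$$
q_r\ge\Big(1+\frac c{\sqrt r\log^4(2r)}\Big)q,\qquad q>0. \tag{8}
$$

In D.1–D.4, implied constants depend only on $C$ and $\lambda$. Put

$$
m=\max\{m_0,\lceil\log_2(192r)\rceil\},\qquad J=2^{14}m^2,
$$

where $m_0$ is a sufficiently large absolute constant.

Finite sets carry the uniform probability measure, and norms of functions are $L^2$ norms. A kernel $w$ on $X\times X'$ is identified with the matrix $w/\sqrt{|X||X'|}$. Thus $\|w\|^2=\mathbb Ew^2$, and the singular values of $w$ are those of its integral operator.

### D.1 The instance

**Quadratic forms.** Let $G$ be the additive group of functions $z:\mathbb F_2^m\to\mathbb F_2$ of degree at most two with $z(0)=0$. The symbols $\ell,\ell'$ denote linear forms. Put

$$
\chi_a(z)=(-1)^{z(a)},\qquad \beta(z)=\mathbb E_a\chi_a(z).
$$

The characters $\chi_a$ with $a\ne0$ are 4-wise independent. Indeed, three distinct points of $\mathbb F_2^m$ are affinely independent, so a product of two affine functions can equal one at $a_1$ and vanish at $0,a_2,a_3,a_4$.

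For $b,b'\in\mathbb F_2^m$, define

$$
\psi=\chi_b\chi_{b'}\chi_{b+b'},\qquad t=\tfrac18(1-\chi_b)(1-\chi_{b'})(1-\chi_{b+b'}).
$$

The function $t$ takes values in $\{0,1\}$ and vanishes at every product $\ell\ell'$.

Suppose $z$ is not linear. Its alternating form $z(b+b')+z(b)+z(b')$ then has rank $2h\ge2$. Expanding $\beta(z)^2$, and using that $z$ is linear on the radical of this form, gives $\beta(z)^2\in\{0,4^{-h}\}$. For uniform $b,b'$, we have $\mathbb E\psi(z)=4^{-h}\le1/4$, and pairwise independence of $b,b',b+b'$ gives

$$
\mathbb Et(z)=\tfrac18\big(1-3\beta(z)+3\beta(z)^2-4^{-h}\big)\ge\tfrac38\big(\beta(z)-\tfrac12\big)^2.
$$

If $\beta(z)<1/2$, then $\beta(z)\le1/4$, and this is at least $3/128$.

Draw $J$ independent pairs $(b_j,b'_j)$, with associated functions $\psi_j,t_j$, and let $\bar t=\mathbb E_jt_j$. Hoeffding's inequality and a union bound over the $2^{m(m+1)/2}$ elements of $G$ show that (i) and (ii) below hold with probability tending to one. Property (iii) fails with probability $O(J^22^{-m})$. Fix a choice satisfying all three.

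- (i) For every nonlinear $z$, at least $J/4$ indices have $\psi_j(z)=-1$.
- (ii) For every nonlinear $z$ with $\beta(z)<1/2$, we have $\bar t(z)\ge1/64$.
- (iii) For $i\ne j$, the vectors $b_i,b'_i,b_j,b'_j$ are linearly independent.

Let $\mathsf H$ be the set of all products of subsets of $\{\chi_{b_j},\chi_{b'_j},\chi_{b_j+b'_j}\}$, as $j$ varies. It contains the trivial character, and $|\mathsf H|<8J$. Let $\mathsf T=\{\chi_a:a\in\mathbb F_2^m\}\setminus\mathsf H$. Then $\theta^*:=2^{-m}|\mathsf T|\in[3/4,1]$.

**The optimizer.** Index rows by $x\in G$ and columns by $(y,j)\in G\times[J]$. For a kernel of the form $f_j(x+y)$, the Fourier expansion

$$
f_j(x+y)=\sum_\chi\chi(x)\,\hat f_j(\chi)\chi(y)
$$

is a singular value decomposition. Its singular values are $|\hat f(\chi)|:=(\mathbb E_j\hat f_j(\chi)^2)^{1/2}$. Define such a kernel by

$$
w_j^*(z)=\beta(z)-\tfrac12+96\,\bar t(z)+1+\psi_j(z).
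$$

This kernel is nonnegative. That is immediate if $\psi_j(z)=1$. Otherwise $z$ is nonlinear, and either $\beta(z)\ge1/2$ or (ii) applies. If $\psi_j(\ell\ell')=-1$, then $\ell,\ell'$ are linearly independent and $\beta(\ell\ell')=1/2$, so

$$
w_j^*(\ell\ell')=0. \tag{9}
$$

The Fourier support of $w^*$ lies in $\mathsf H\cup\mathsf T$, and $\hat w_j^*(\chi)=2^{-m}$ on $\mathsf T$. The triangle inequality gives

$$
\tfrac34\le\nu:=\|w^*\|_*\le98+\sqrt J.
$$

**The multiplier.** Define a nonnegative kernel $S$ by

$$
\langle S,w\rangle=\tfrac83\,\mathbb E_{x,\ell,\ell',j}\big[(1-\psi_j(\ell\ell'))\,w(x,(x+\ell\ell',j))\big].
$$

By (9), $\langle S,w^*\rangle=0$.

Each character has a symmetric matrix $\Gamma_\chi$ over $\mathbb F_2$ with $\chi(\ell\ell')=(-1)^{\ell^T\Gamma_\chi\ell'}$. This matrix determines $\chi$, because the products $\ell\ell'$ span $G$. We have

$$
\Gamma_{\chi_a}=aa^T,\qquad \Gamma_{\psi_j}=b_jb_j'^T+b'_jb_j^T,\qquad
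\hat S_j(\chi)=\tfrac83\big(2^{-\operatorname{rank}\Gamma_\chi}-2^{-\operatorname{rank}(\Gamma_\chi+\Gamma_{\psi_j})}\big).
$$

For $\chi_a\in\mathsf T$, the vectors $a,b_j,b'_j$ are linearly independent. The two ranks are then $1$ and $3$, so $\hat S_j(\chi_a)=1$.

Now let $\chi\notin\mathsf H\cup\mathsf T$. Symmetric matrices of rank at most one have the form $aa^T$, so the first rank is at least two. The second rank is at least two for all but at most one $j$. To see this, note that in $\Gamma_\chi+\Gamma_{\psi_j}=aa^T$ the diagonal determines $a$, and then (iii) determines $j$. Therefore

$$
|\hat S(\chi)|^2\le\frac49+\frac{64}{9J}\le\Big(\frac34\Big)^2.
$$

**The data.** Define a kernel $M$ by $\hat M_j(\chi)=\hat S_j(\chi)$ outside $\mathsf H$ and $\hat M_j(\chi)=\hat w_j^*(\chi)/|\hat w^*(\chi)|$ on $\mathsf H$, with $0/0=0$. Then

$$
\|M\|_{\rm op}=1,\qquad \langle M,w^*\rangle=\nu,\qquad \|M-S\|^2=O(J).
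$$

Take $Y=w^*+\frac{\nu}{2C\lambda}(M-S)$. Expanding the objective gives

$$
\begin{aligned}
F_\lambda(w)-F_\lambda(w^*)={}&C\|w-w^*\|^2+\frac{(\|w\|_*-\nu)^2}{2\lambda}\\
&+\frac\nu\lambda\langle S,w\rangle+\frac\nu\lambda\big(\|w\|_*-\langle M,w\rangle\big).
\end{aligned} \tag{10}
$$

All four terms are nonnegative when $w\ge0$. Hence $w^*$ is optimal, and $0<q=O(\nu^2J)$.

Let $\xi=\xi_0/\sqrt{rJ}$, where $\xi_0>0$ is a small constant. We will show that $q_r>q+\nu\xi$. This implies (8), because $\nu\xi/q$ is at least a constant times $1/(J^2\sqrt r)$.

### D.2 The structure of a near-optimal matrix

Suppose that $w\ge0$ has rank at most $r$ and $F_\lambda(w)\le q+\nu\xi$. Each term of (10) is then at most $\nu\xi$. Since $J=O(\sqrt r)$, we also have $J\nu\xi=O(\xi_0)$.

Take a balanced factorization $w=\langle u(x),v(y,j)\rangle$, with Fourier coefficients $\hat u_\chi$ and $\hat v_{\chi j}$. Then

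$$
\sum_\chi\mathbb E_j\big[|\hat u_\chi|^2+|\hat v_{\chi j}|^2-2\hat M_j(\chi)\langle\hat u_\chi,\hat v_{\chi j}\rangle\big]
=2\big(\|w\|_*-\langle M,w\rangle\big)=O(\xi).
$$

The summand for $\chi$ is at least $(1-|\hat M(\chi)|)(|\hat u_\chi|^2+\mathbb E_j|\hat v_{\chi j}|^2)\ge0$. For $\chi\in\mathsf T$ it equals $\mathbb E_j|\hat u_\chi-\hat v_{\chi j}|^2$. With a subscript $\mathsf H$ denoting the Fourier part on $\mathsf H$, we obtain

$$
u=u_{\mathsf H}+\phi+u',\qquad v=v_{\mathsf H}+\phi+v',\qquad
\phi=\sum_{\chi\in\mathsf T}\hat u_\chi\chi,\qquad \|u'\|^2+\|v'\|^2=O(\xi). \tag{11}
$$

Put $\theta=\|\phi\|^2$. By (10) and $\|M_{\mathsf H}\|^2\le8J$,

$$
\langle M,w\rangle=\nu+O(\sqrt{\nu\xi}),\qquad
\langle M_{\mathsf H},w\rangle=\nu-\theta^*+O(\sqrt{J\nu\xi}).
$$

By (11), the difference of these two numbers is $\theta+O(\sqrt{\theta\xi}+\xi)$. For small $\xi_0$ we conclude that

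$$
\tfrac12\le\theta\le2,\qquad \mathbb E|\phi|^4\le3\theta^2, \tag{12}
$$

where the second bound uses 4-wise independence.

Let $\Lambda=(\langle\hat u_\chi,\hat u_{\chi'}\rangle)_{\chi,\chi'\in\mathsf T}$, an ordinary unnormalized matrix. Project $w$ and $w^*$ onto the characters of $\mathsf T$ in both $x$ and $y$. The projection of $w^*$ has norm at most $2^{-m/2}$, so (10) and (11) give

$$
\|\Lambda\|\le2^{-m/2}+O(\sqrt{\nu\xi}). \tag{13}
$$

### D.3 A consequence of nonnegativity

Choose $\ell\ne0$, $x_0\in G$ and $j$ independently and uniformly. Below, $\mathbb E$ refers to this choice. Let

$$
Q=\{x_0+\ell\ell':\ell'\text{ linear}\}.
$$

This set has $2^m$ elements and is invariant under $x\mapsto x+\ell$. A uniform point of $Q$ is uniform in $G$ and independent of $(\ell,j)$.

For a function $f$ on $Q$, let $f^\pm(x)=\frac12(f(x)\pm f(x+\ell))$. We apply this to $u$, $v(\cdot,j)$ and their parts in (11). Characters $\chi_a$ with $\ell(a)=0$ are constant on $Q$. Those with $\ell(a)=1$ are orthonormal on $Q$ and change sign under $x\mapsto x+\ell$. In particular, $\phi^+$ is constant on $Q$.

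Let $D$ be the diagonal matrix with entries $\psi_j(x)$, $x\in Q$, and let $\pi(x,y)$ be the indicator of $\psi_j(x)\ne\psi_j(y)$. Entrywise multiplication by $\pi$ is the map $B\mapsto(B-DBD)/2$. It does not increase the Frobenius or nuclear norm, and it at most doubles the rank. Define kernels on $Q\times Q$ by

$$
B^\pm=\pi(x,y)\langle u^\pm(x),v^\pm(y)\rangle,\qquad B^0=\pi(x,y)\langle\phi^-(x),\phi^-(y)\rangle.
$$

We show that $\mathbb E\|B^0\|_*$ is small.

The inner product in $B^+$ is the average of four nonnegative entries of $w$, and the one in $B^-$ is a signed average of the same entries. Hence $|B^-|\le B^+$. Since $\psi_j(\ell)=1$, the mean of $B^+$ equals the mean of $\pi w$ on $Q\times Q$. The expectation of this mean is at most $\langle S,w\rangle=O(\xi)$.

Call a row or column bad if its mean in $B^+$ exceeds $\tau=\xi/\sqrt{\xi_0}$. The expected fraction of bad rows and columns is $O(\sqrt{\xi_0})$. A bar over a kernel means that they are replaced by zero. The Schur test gives $\|\bar B^+\|_{\rm op}\le\tau$.

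The functions $u_{\mathsf H}^++\phi^+$ and $v_{\mathsf H}^++\phi^+$ each take values in a space of dimension at most $8J$. So $B^+$ differs from a kernel of rank at most $32J$ by $\pi\langle u'^+,v'^+\rangle$, whose expected norm is $O(\xi)$. By the Eckart–Young theorem,

$$
\mathbb E\|\bar B^+\|\le\sqrt{32J}\,\tau+O(\xi).
$$

Since $\bar B^-$ has rank at most $2r$ and $|\bar B^-|\le\bar B^+$,

$$
\mathbb E\|\bar B^-\|_*\le\sqrt{2r}\ \mathbb E\|\bar B^+\|=O(\sqrt{\xi_0}). \tag{14}
$$

By (11) and (12), we can write $B^0=B^-+L+N$, where $\operatorname{rank}L\le32J$ and $\mathbb E\|N\|_*=O(\sqrt\xi)$. Orthonormality on $Q$ gives $\|\bar B^0\|\le\|\Lambda\|$, so the largest $32J$ singular values of $\bar B^0$ sum to at most $\sqrt{32J}\|\Lambda\|$. The remaining ones sum to at most $\|\bar B^-\|_*+\|N\|_*$. Thus (13) and (14) give

$$
\mathbb E\|\bar B^0\|_*\le\sqrt{32J\,2^{-m}}+O(\sqrt{\xi_0}).
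$$

It remains to restore the bad rows and columns. With norms taken on $Q$,

$$
\|B^0-\bar B^0\|_*\le\big(\|\phi^-1_{\text{bad rows}}\|+\|\phi^-1_{\text{bad columns}}\|\big)\|\phi^-\|.
$$

By convexity, the fourth moment of $\phi^-$ is at most that of $\phi$. Cauchy–Schwarz and (12) then bound the expectation of the right side by $O(\xi_0^{1/8})$. For large $m_0$ we therefore have

$$
\mathbb E\|B^0\|_*\le\tfrac1{32}+O(\xi_0^{1/8}). \tag{15}
$$

### D.4 The contradiction

Let $\varrho$ be the positive semidefinite matrix with entries $2^{-m}\langle\phi^-(x),\phi^-(y)\rangle$ for $x,y\in Q$, and let $R=\varrho^{1/2}$. These matrices do not depend on $j$ and have rank at most $r$. The matrix of the kernel $B^0$ is $(\varrho-D\varrho D)/2$.

The Powers–Størmer inequality [16] states that $\|X^{1/2}-X'^{1/2}\|^2\le\|X-X'\|_*$ for positive semidefinite $X,X'$. It gives

$$
\|B^0\|_*\ge\tfrac12\|R-DRD\|^2=2\sum_{x,y}\pi(x,y)R_{xy}^2.
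$$

If $y\notin\{x,x+\ell\}$, then $x+y$ is nonlinear, so $\mathbb E_j\pi(x,y)\ge1/4$ by (i). Positive semidefiniteness gives $\sum_xR_{x,x+\ell}^2\le\sum_xR_{xx}^2$. Hence

$$
\mathbb E_j\|B^0\|_*\ge\tfrac12\Big(\operatorname{tr}\varrho-2\sum_xR_{xx}^2\Big).
$$

Let $P$ be the orthogonal projection onto the range of $R$. Then $R_{xx}^2=\langle Re_x,Pe_x\rangle^2\le\varrho_{xx}P_{xx}$, and $\sum_xP_{xx}^2\le r$. Cauchy–Schwarz and (12) yield

$$
\mathbb E\sum_xR_{xx}^2\le\sqrt r\ \mathbb E\Big(\sum_x\varrho_{xx}^2\Big)^{1/2}\le\theta\sqrt{3r\,2^{-m}}\le\frac\theta8.
$$

Every $a\ne0$ has $\ell(a)=1$ with probability at least $1/2$, so $\mathbb E\operatorname{tr}\varrho\ge\theta/2$. Consequently,

$$
\mathbb E\|B^0\|_*\ge\frac\theta8\ge\frac1{16}.
$$

This contradicts (15) for small $\xi_0$, and (8) is proved.

### D.5 Tensors of every order

For $K=2$, apply (8) with $\lambda=\lambda_1+\lambda_2$ and rank $2r$, and use (4).

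Let $K\ge3$. Take the instance $Y\in\mathbb R^{n\times n'}$ of (8) for $\lambda=\lambda_1$ and rank $r+1$, and let $W^*$ be its minimizer. For an integer $d$, put

$$
E=I_{n'}\otimes\mathbf 1_d/\sqrt d.
$$

This matrix is nonnegative and has orthonormal columns. For a tensor $\mathcal X$ of size $n\times n'd\times\cdots\times n'd$, let $\operatorname{dg}\mathcal X$ be the matrix $(\mathcal X_{i,j,\dots,j})_{ij}$. Define $\mathcal Y$ by $\operatorname{dg}\mathcal Y=YE^T$, with all other entries zero, and observe every entry. Embedding $W^*E^T$ in the same way as the first component shows that $p\le q$. Also $p>0$, since $\mathcal Y\ne0$.

Take components of rank at most $r$ that attain $p_r$, and set $X^{(k)}=(\operatorname{dg}\mathcal W^{(k)})E$ and $X=\sum_kX^{(k)}$. Then

$$
X\ge0,\qquad \|X-Y\|\le\|\mathcal W-\mathcal Y\|,\qquad
\operatorname{rank}X^{(1)}\le r,\qquad \|X^{(1)}\|_*\le\|W_1^{(1)}\|_*.
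$$

Let $k\ge2$. Because $K\ge3$, distinct columns of $\operatorname{dg}\mathcal W^{(k)}$ occupy distinct rows and disjoint sets of columns of $W_k^{(k)}$. Their lengths therefore sum to at most $\|W_k^{(k)}\|_*\le\sqrt{2\lambda_kp_r}$. So every entry of $X-X^{(1)}$ has absolute value at most

$$
\zeta=\sum_{k\ge2}\sqrt{2\lambda_kp_r/d}.
$$

The matrix $X^{(1)}+\zeta\mathbf 1\mathbf 1^T$ is nonnegative and has rank at most $r+1$. Evaluating $F_{\lambda_1}$ at it gives

$$
\sqrt{q_{r+1}}\le\big(1+O(\sqrt{nn'/d})\big)\sqrt{p_r},
$$

with a constant that depends only on $K$, $C$ and the $\lambda_k$. For large $d$, the theorem follows from (8) and $p\le q$. ∎
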